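# Feedback in Learning to Branch: Small Search Trees from Cached Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Branching rules for branch-and-bound are commonly learned by imitating an expensive expert. Yet a rule that is right at almost every node can grow an exponentially larger tree than the expert does. We give an imitation method with a guarantee on tree size. It needs only cached expert trees and an LP solver. It pairs a search procedure that keeps its splits tentative with a loss that reweights the cached tree by the time the learner spends on each part of it.

If the expert's tree has $S$ leaves and the policy's average cross-entropy under these weights is $L$ bits, the expected size of the learner's tree is at most $S^{1+L}$. This holds for any depth and any number of variables. No-regret training on the same loss satisfies an oracle inequality with leading constant one, and is efficient for log-linear policies. For black-box solvers, we show that the coefficient of $L$ is optimal and that accuracy on the cached nodes alone cannot give a polynomial bound.

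## 1 Introduction

Branch-and-bound solves an integer program by splitting it into cases until a linear programming (LP) relaxation settles each case. The size of the tree depends heavily on which variable is chosen at each split. Good rules such as strong branching are slow. A standard remedy is to run such an expert offline, cache its trees, and train a fast policy to imitate it (Khalil et al., 2016; Alvarez et al., 2017; Gasse et al., 2019).

Picture an expert that proves infeasibility by disposing of one easy case after another. A learner that splits once on an irrelevant variable must repeat the rest of the argument in both halves. Each half offers new chances to err, so mistakes multiply. Cheng and Basu (2026) prove that $k$ deviations from strong branching can enlarge the tree by a factor exponential in $k$. This leaves open whether some other form of imitation controls tree size when the policy is imperfect.

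Our starting point is the ALICE method of Spencer et al. (2021) for sequential control. It uses a simulator to reweight cached demonstrations by the ratio of the learner's state distribution to the expert's. The weights depend on the learner, and no-regret learning resolves this circularity. Their bounds add errors along one trajectory, so they do not apply directly to a branching process.

We make the idea apply by arranging the search so that a mistake costs one retry. The learner's occupancy of each part of the cached tree is then the time it spends there. Reweighting by that occupancy turns a regret bound for log loss into a bound on running time.

The paper makes three contributions.

1. We give a solver whose expected tree size is at most $S^{1+L}$, where $L$ is an average imitation loss (Theorem 2).
2. We give a training algorithm that competes with a learner-independent benchmark, without realizability or further expert queries (Theorem 4).
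3. We prove lower bounds for cached accuracy and for the exponent (Theorems 1 and 5).

## 2 Preliminaries: The Branching Problem

We write $\log$ for the base-two logarithm. An instance has $n$ binary variables. A *literal* $a$ fixes one variable to 0 or 1, and $\bar a$ is its opposite. A *node* $s$ is a set of literals, and it is either *open* or *closed*. We assume only that contradictory nodes are closed and that every superset of a closed node is closed.

For a minimization program with cutoff $z$, a node is closed when its LP relaxation has no point of value below $z$. The cutoff $z=\infty$ is used to prove infeasibility, and the optimal value is used to prove optimality. The model also covers DPLL on unsatisfiable formulas. We call a test of closedness an *LP solve*.

A *tree* has root $\emptyset$. Each internal node $u$ has children $u\cup\{a\}$ and $u\cup\{\bar a\}$ for a variable that is free in $u$. Any free variable may be used, fractional or not. A tree is a *proof* if all its leaves are closed, and its *size* is its number of leaves.

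A *cached demonstration* is an instance together with a proof $T^*$ of size $S$. We assume nothing about the expert that produced it. A *policy* $\pi(\cdot\mid s)$ gives a distribution over literals on the free variables of an open node. It may depend on the instance, but it does not see $T^*$. The *standard solver* splits each open node on the variable of the most likely literal.

**A cached tree labels every open node.** For an internal node $u$ of $T^*$, let the *light* child $u^-$ be the child with fewer leaves, with ties going to the value 1. Let $u^+$ be the other child, and let $a_u$ be the literal leading to $u^-$.

Given an open node $s$, walk down $T^*$ along the literals of $s$. The walk cannot reach a leaf, since $s$ would then be closed. So it stops at an internal node $u(s)\subseteq s$ whose variable is free in $s$. Define the label and the loss by
$$a^*(s)=a_{u(s)},\qquad \ell_\pi(s)=-\log \pi(a^*(s)\mid s).$$
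If an open node $s$ contains a cached node $u$, then $u(s)$ lies in the subtree of $u$. It equals $u$ when the variable of $u$ is free in $s$.

**Mistakes multiply.** The following example is in the spirit of Cheng and Basu (2026).

**Example 1.** Take the infeasible program $y_1+\dots+y_D=1/2$ with $D=k^2+1$, and add $k$ idle variables. A consistent node is closed exactly when some $y_j$ is fixed to 1 or all are fixed to 0. The expert splits on $y_1,\dots,y_D$ in order, so $S=D+1$.

Suppose an open node fixes $j$ of the $y$-variables and $r$ idle variables. If $j=k(r+1)$, the policy puts mass $2/3$ on an idle literal and $1/3$ on the label. Otherwise it is certain of the label.

This policy errs at one cached node. In its own tree each wrong split follows a separate run of $k$ correct ones, so it errs at less than a $1/k$ fraction of the nodes. Nevertheless that tree has at least $2^k$ leaves.

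So neither a small behavior cloning error nor a small on-policy error, as targeted by DAgger (Ross et al., 2011), controls the standard solver.

**Problem 1.** *Using only cached trees and an LP solver, can we learn to build proofs of size polynomial in $S$ with a policy whose loss per decision is a constant?*

## 3 Earlier Work on Accuracy and Tree Size

Balcan et al. (2018) bound the sample complexity of tuning a branching rule by minimizing tree size directly. That objective is piecewise constant in the parameters, and it is not an imitation loss. Scavuzzo et al. (2022) optimize tree size by reinforcement learning. He et al. (2014) apply DAgger to node selection and pruning, where the goal is to find a good solution without certifying it. We know of no earlier imitation method that answers Problem 1.

The closest guarantee for guided search is Levin tree search (Orseau et al., 2018). It finds a solution path in time proportional to its length divided by its probability. Orseau et al. (2023) minimize this bound by convex optimization, and our benchmark $V_\pi$ is an analogue of their loss. In their bound every step of the path contributes a factor, so a constant loss per step gives a bound exponential in the depth.

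Without any policy, time $n^{O(\log S)}$ is achievable by refuting the smaller side of a split first. This argument is due to Ehrenfeucht and Haussler (1989) for decision trees, and Beame and Pitassi (1996) give it for tree-like resolution. Atserias et al. (2011) analyze clause learning with random decisions and restarts by waiting for a lucky run. Our solver draws on both ideas. Relabeling a learner's states from a fixed gold structure is known in parsing as a dynamic oracle (Goldberg and Nivre, 2012).

## 4 Three Regimes of Branching Accuracy

### 4.1 Exact on the Cached Tree

If the policy has zero loss on every cached node, the standard solver reproduces $T^*$ or stops earlier. Nothing more is needed.

### 4.2 Accurate Only on the Cached Tree

With a small positive loss, this conclusion fails for every solver, in the following sense. A *black-box solver* is a randomized algorithm that accesses the instance and the policy only by querying nodes. A query reveals whether the node is closed and, if it is open, the policy's distribution there. The solver *succeeds* if every complete assignment contains a closed node that it has queried.

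**Theorem 1 (Cached accuracy does not suffice).** *For every $d\ge4$ and every black-box solver, there are an instance with $n=2^d+2d^2$, a cached proof with $S=2^d+d^2$, and a policy such that:*

- *the loss is one bit at $d^2$ internal nodes of the cached proof and zero at the others;*
- *with $Q$ queries, the solver succeeds with probability at most $2Q\cdot2^{-d^2+2d\log d}$.*

*Proof.* See Appendix A.1.

Thus $n^{(1-o(1))\log S}$ queries are needed. Theorem 3 will achieve $n^{(1+o(1))\log S}$ with the uniform policy, so this almost perfect clone is essentially useless.

### 4.3 Accurate Where the Search Goes

In the remaining regime the policy is imperfect, but its accuracy carries over to nodes produced by its own search. Example 1 shows that the standard solver cannot exploit this. We now give a solver that can, and a way to train for it.

## 5 Approach

### 5.1 Keeping Splits Tentative

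The solver makes repeated short dives from the root. It adopts a split only after one side has been refuted, and it remembers partial progress below splits that are still tentative.

For each sequence $\sigma$ of literals, it stores a list $F(\sigma)$ of deduced literals. All lists start empty. The node associated with $\sigma$ is
$$s(\sigma)=\{\text{literals of }\sigma\}\ \cup\bigcup_{\sigma'\text{ a prefix of }\sigma}F(\sigma').$$
The prefixes include $\sigma$ and the empty sequence $()$. For each fixed $\sigma$, the node $s(\sigma)$ only grows with time.

> **Algorithm 1: Dive**
>
> **Input:** an instance, a policy $\pi$, a depth limit $h$, a dive limit $\tau$.
>
> While $s(())$ is open and fewer than $\tau$ dives have been made:
>
> 1. Set $\sigma=()$.
> 2. While $s(\sigma)$ is open and $|\sigma|<h$, draw $a\sim\pi(\cdot\mid s(\sigma))$ and append it to $\sigma$.
> 3. If $s(\sigma)$ is closed, write $\sigma=\sigma'a$ and append $\bar a$ to $F(\sigma')$.

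Let $N\le\tau$ be the number of dives. Each costs at most $h+1$ LP solves. The run *finishes* if $s(())$ becomes closed. By Markov's inequality, it fails to finish with probability at most $\mathbb E[N]/\tau$.

We assume throughout that $h\ge\log S$. The choice $h=n$ is always valid. With that choice every dive makes a new deduction, so the run always finishes if $\tau$ is large enough.

**Lemma 1 (Soundness).** *A finished run yields a proof of size at most $N+1$.*

*Proof.* See Appendix A.2.

The output is an ordinary branch-and-bound tree, and $N$ controls both its size and the total work.

### 5.2 Reweighting the Cached Tree

Just before dive $t$, consider the dive that would result from taking the label $a^*(s(\sigma))$ at every step. We call it the *replay* at time $t$. It can be computed from $T^*$ and the current lists, and computing it does not change the lists.

Each step of a replay moves $u(s(\sigma))$ into a light subtree, which has at most half as many leaves. So a replay reaches a closed node within $\log S$ steps, however deep $T^*$ is. If its open nodes are $s_{t,1},\dots,s_{t,r_t}$, define
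$$p_t(\pi)=\prod_{j=1}^{r_t}\pi\big(a^*(s_{t,j})\mid s_{t,j}\big).$$
A dive is *exact* if it coincides with its replay. When the solver runs $\pi$, dive $t$ is exact with conditional probability $p_t(\pi)$.

Other dives can change the lists and redirect later replays. The next lemma holds regardless of what they do. Given numbers $q_u\in(0,1]$ on the internal nodes of $T^*$, define
$$V(u)=1\ \text{ at leaves},\qquad V(u)=\frac{V(u^-)}{q_u}+\max\{V(u^-),V(u^+)\}\ \text{ otherwise}.\tag{1}$$

**Lemma 2 (Progress).** *In every run,*
$$\sum_{t\text{ exact}}\ \prod_{j=1}^{r_t}\frac1{q_{u(s_{t,j})}}\ \le\ V(\emptyset)-1 .$$
*In particular, taking $q\equiv1$, at most $S-1$ dives are exact.*

*Proof.* See Appendix A.3.

Let $\mu_\pi(s)$ be proportional to the expected number of times that $s$ occurs among the nodes $s_{t,j}$ in a run of $\pi$. This distribution plays the role of ALICE's reweighted data. A perfect policy meets each replay once. A policy that reproduces a replay with probability $p$ meets it $1/p$ times on average, unless other dives change it first. The ratio of the two occupancies need not be estimated, because running the solver samples it.

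**Theorem 2 (Reweighted loss controls tree size).** *Suppose the root is open. Let $L=\mathbb E_{s\sim\mu_\pi}[\ell_\pi(s)]$ and $\epsilon=\mathbb E_{s\sim\mu_\pi}[1-\pi(a^*(s)\mid s)]$. Then*
$$\mathbb E[N]+1\le S^{1+L}.$$
*If $\epsilon\log S<1$, then also $\mathbb E[N]+1\le S/(1-\epsilon\log S)$.*

*Proof.* See Appendix A.4.

Errors therefore compound over an effective horizon of only $\log S$. Both bounds recover the expert's size at zero loss.

To compare policies, we also want a measure that does not depend on who is being trained. Let $V_\pi$ be the value $V(\emptyset)$ in (1) for
$$q_u=\min\{\pi(a_u\mid s):\ s\text{ open},\ u(s)=u\}.$$
An empty minimum is 1, and $V_\pi=\infty$ if some $q_u$ is zero. If $\pi$ normalizes fixed per-instance scores over the free literals, the minimum is attained at $s=u$. In that case $V_\pi$ can be read from the cached tree.

**Theorem 3 (A benchmark).** *A run of $\pi$ satisfies $\mathbb E[N]+1\le V_\pi$. If $\pi(a^*(s)\mid s)\ge1/K$ at every open node, then $V_\pi\le S^{\log(1+K)}$.*

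*Proof.* See Appendix A.5.

For the policy of Example 1, $V_\pi\le3D+1$, whereas the standard solver needs at least $2^{\sqrt{D-1}}$ leaves. For the uniform policy, $V_\pi\le(2n+1)^{\log S}$, which recovers the classical quasi-polynomial bound.

### 5.3 Iterative Training

The weights $\mu_\pi$ depend on the policy being learned. Following Ross et al. (2011) and Spencer et al. (2021), we handle this with an online learner.

> **Algorithm 2: Training from cached trees**
>
> **Input:** $m$ i.i.d. cached demonstrations, an online learner, limits $h$ and $\tau$.
>
> For $i=1,\dots,m$:
>
> 1. Obtain a policy $\pi_i$ from the learner.
> 2. Run Algorithm 1 with $\pi_i$ on instance $i$, recording the replay before each of its $N_i$ dives.
> 3. Give the learner the loss $f_i(\pi)=\sum_{t\le N_i}\ln\big(1/p_{i,t}(\pi)\big)$.
>
> **Return** $\hat\pi$, chosen uniformly from $\pi_1,\dots,\pi_m$.

Each $f_i$ is an ordinary cross-entropy loss on at most $\tau h$ labeled nodes.

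**Theorem 4 (Oracle inequality).** *Suppose the learner guarantees $\sum_i f_i(\pi_i)-\sum_i f_i(\pi)\le\mathrm{Reg}$ for every $\pi$ in a class $\Pi$. Then, on a fresh instance, the run of $\hat\pi$ satisfies*
$$\mathbb E[N]+1\ \le\ \inf_{\pi\in\Pi}\mathbb E[V_\pi]+\frac{\mathrm{Reg}}m .$$
*The expectation on the left includes the training data and all internal randomness.*

*Proof.* See Appendix A.6.

In a typical DAgger bound, the comparator is scored under the learner's distribution. Here the learner's weights cancel, and the benchmark depends only on $\Pi$ and the distribution of demonstrations.

**Corollary 1.** *For a finite class, one can take $\mathrm{Reg}=\tau h\ln|\Pi|$.*

*For log-linear policies $\pi_\theta(a\mid s)\propto\exp\langle\theta,\phi(s,a)\rangle$ with $\|\phi\|_2\le1$ and $\|\theta\|_2\le R$, online gradient descent gives $\mathrm{Reg}=2R\tau h\sqrt m$. In this case, let $\bar V\ge\inf_\theta\mathbb E[V_{\pi_\theta}]$ and set*
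$$\tau=\lceil2\bar V/\delta\rceil,\qquad m=\lceil(4Rh/\delta)^2\rceil .$$
*With probability at least $1-\delta$, the policy $\hat\pi$ produces a proof of size at most $\tau+1$ on a fresh instance. Training takes $O(m\tau h)$ LP solves and policy evaluations.*

*Proof.* See Appendix A.6.

This answers Problem 1. Suppose that $S\le S_{\max}$ and that some policy in the class has loss at most a constant $L$ at every open node. Theorem 3 then allows $\bar V=S_{\max}^{1+L}$, and we may take $h=\lceil\log S_{\max}\rceil$. The number of demonstrations is $O(R^2\delta^{-2}\log^2S_{\max})$, and both training and solving take polynomial time.

## 6 What the Guarantee Needs

**The weights.** Correct labels at the learner's nodes are not enough if each cached node receives equal weight.

**Example 2.** Use the program of Example 1 with any $D$ and at least $h$ idle variables. Policy $A$ divides its mass equally between the label and its opposite. Policy $B$ is certain of the label once $y_1$ is fixed. While $y_1$ is free, $B$ gives the label probability $2^{-D/2}$ and puts the rest on an idle literal whenever one is available.

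For both policies, the loss at $s$ depends only on $u(s)$. With equal weights, $B$ is preferred: its total loss is $D/2$, against $D$ for $A$. However, until the first deduction, a dive of $B$ reaches a closed node with probability at most $h2^{-D/2}$. So $B$ needs at least $2^{D/2}/h$ dives in expectation to finish. In contrast, $V_A=2D+1$, and Algorithm 2 competes with this value.

**The exponent.** No black-box solver improves the coefficient of $L$.

**Theorem 5.** *Let $d$ and $L$ be positive integers with $d\le2^{L-1}$. For every black-box solver, there are an instance with $n=2^{L-1}$, a cached proof with $S=2^d$, and a policy with loss at most $L$ at every open node, such that $Q$ queries succeed with probability at most*
$$Q\cdot S^{-L+\log(2Ld)}.$$

*Proof.* See Appendix A.7.

Taking $d=L$ forces $S^{L-O(\log L)}$ queries. Hence no bound $\mathrm{poly}(n)\,S^{cL+O(1)}$ holds with $c<1$, under any weighting of the loss.

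## 7 Discussion

Imitation can control the size of a branch-and-bound tree. The solver limits the cost of a mistake to one dive, and the reweighted loss charges the policy for the dives it wastes.

The results have limits. They use a modified solver, and Example 1 shows that the standard one does not satisfy Theorem 3. They concern the proof of infeasibility or of a given bound, and do not cover the search for an optimal solution. The benchmark $V_\pi$ is an upper bound on a comparator's cost and can exceed its actual cost. The lower bounds are for black-box solvers, and the best exponent for small constant $L$ remains open. We have not evaluated the method experimentally.

## A Appendix

### A.1 Proof of Theorem 1 (Cached Accuracy)

Let $k=d^2$. The variables are $x_1,\dots,x_{2^d}$ and $k$ pairs $(y_j^0,y_j^1)$. Draw a uniform $d$-element set $A$ of $x$-variables and a uniform $b\in\{0,1\}^k$. A consistent node is closed if at least one of the following holds:

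1. it fixes some $y$-variable to 1;
2. it fixes at least $k$ of the $x$-variables;
3. it fixes every variable in $A$.

These conditions pass to supersets. The expert splits on $y_1^{b_1},\dots,y_k^{b_k}$, continuing on the 0 side each time. It then builds the complete tree on $A$. This is a proof of size $2^d+k$.

Define a default policy as follows. If some pair has both variables free, take the first such pair and put mass $1/2$ on each of $y_j^0=1$ and $y_j^1=1$. Otherwise, use the uniform distribution. The actual policy is certain of the label when the fixed $y$-variables are exactly $y_1^{b_1},\dots,y_k^{b_k}$, and equals the default elsewhere. Its losses on the cached nodes are as claimed.

Call a consistent query a *hit* if either of the following holds:

- its fixed $y$-variables are exactly $y_1^{b_1},\dots,y_k^{b_k}$;
- it fixes fewer than $k$ of the $x$-variables, including all of $A$.

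A fixed query is a hit with probability at most
$$2^{-k}+(k/2^d)^d\le2\cdot2^{-d^2+2d\log d}.$$
Every other query is answered by conditions 1 and 2 and the default policy, which do not depend on $(A,b)$.

Fix the solver's coins and run it against these default answers. This gives a fixed list of at most $Q$ queries, and the real run follows that list up to its first hit. So a hit occurs with probability at most $2Q\cdot2^{-d^2+2d\log d}$.

The claim is trivial if $Q\ge2^k$, so suppose $Q<2^k$. Consider the complete assignments in which every $y$-variable is 0. A node satisfying condition 1 covers none of them. A node satisfying condition 2 covers at most a $2^{-k}$ fraction. Success therefore requires a query that satisfies only condition 3, and such a query is a hit. Averaging over $(A,b)$ gives an instance with the stated bound. ∎

### A.2 Proof of Lemma 1 (Soundness)

Say that $\sigma$ is *refuted* when a dive ends at $\sigma$ with $s(\sigma)$ closed. The empty sequence is refuted when the run finishes.

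Once $\sigma a$ is refuted, the variable of $a$ is fixed in $s(\sigma)$, so no later dive passes through $\sigma a$. Hence each sequence is refuted at most once. Moreover, a refuted sequence is refuted no later than any refuted prefix of it.

For a refuted $\sigma$ with final list $F(\sigma)=(\bar a_1,\dots,\bar a_k)$, define a tree $T(\sigma)$ recursively. Split on the variable of $a_1$ and attach $T(\sigma a_1)$ on the $a_1$ side. On the other side, continue in the same way with $a_2,\dots,a_k$. Call the node reached at the end the leaf of $\sigma$. The leaves of $T(())$ correspond to distinct refuted sequences, so there are at most $N+1$.

In $T(())$, the leaf of $\sigma$ contains the literals of $\sigma$ and all of $F(\sigma)$. For each prefix $\sigma'a$ of $\sigma$, it also contains every entry added to $F(\sigma')$ before $\sigma'a$ was refuted. It therefore contains $s(\sigma)$ as that node stood when it was found closed. So every leaf is closed.

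Finally, replace any split on an already fixed variable by the branch that agrees with the fixed value. This leaves a proof that is no larger. ∎

### A.3 Proof of Lemma 2 (Progress)

Call a dive *exact from $\sigma$* if it passes through $\sigma$, takes at least one further step, and takes the label at every further step until it reaches a closed node. Its *charge from $\sigma$* is the product of $1/q_{u(s)}$ over the nodes $s$ at which those steps are taken.

We prove the following claim by induction on the height of the cached node $u$.

> If $s(\sigma)\supseteq u$ at the start of dive $t_0$, then the dives $t\ge t_0$ that are exact from $\sigma$ have total charge at most $V(u)-1$.

If $u$ is a leaf, then $s(\sigma)$ is closed from time $t_0$ on. There are no such dives.

Suppose $u$ is internal. Let $t_1\ge t_0$ be the first dive at whose start $s(\sigma)$ fixes the variable of $u$, with $t_1=\infty$ if there is none.

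*Dives $t\ge t_1$.* At time $t_1$, the node $s(\sigma)$ contains a child of $u$. By induction, these dives have total charge at most $\max\{V(u^-),V(u^+)\}-1$.

*Dives $t_0\le t<t_1$.* If such a dive is exact from $\sigma$, then $u(s(\sigma))=u$. The dive therefore moves to $\sigma a_u$ and picks up the factor $1/q_u$. At most one of these dives ends at $\sigma a_u$, because that adds $\bar a_u$ to $F(\sigma)$.

The others are exact from $\sigma a_u$. Since $s(\sigma a_u)\supseteq u^-$ at time $t_0$, their total charge from $\sigma a_u$ is at most $V(u^-)-1$ by induction. So this group has total charge at most $V(u^-)/q_u$ from $\sigma$.

The two bounds add to $V(u)-1$, which proves the claim. The lemma is the case $\sigma=()$, $u=\emptyset$, $t_0=1$. When $q\equiv1$, induction in (1) shows that $V(u)$ is the number of leaves below $u$. ∎

### A.4 Proof of Theorem 2 (Reweighted Loss)

Write $p_t=p_t(\pi)$. The event $\{t\le N\}$ and the replay at time $t$ are determined before dive $t$. By Lemma 2,
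$$\mathbb E\sum_{t\le N}p_t=\mathbb E[\text{number of exact dives}]\le S-1.\tag{2}$$
By the definition of $\mu_\pi$ and the bound $r_t\le\log S$,
$$\mathbb E\sum_{t\le N}\log\frac1{p_t}=L\cdot\mathbb E\sum_{t\le N}r_t\le L\log S\cdot\mathbb E[N].$$
The map $X\mapsto\mathbb E[\sum_{t\le N}X_t]/\mathbb E[N]$ is an expectation under a probability measure. Jensen's inequality for this measure gives
$$\mathbb E\sum_{t\le N}p_t\ge2^{-L\log S}\,\mathbb E[N]=S^{-L}\,\mathbb E[N].$$
With (2), this yields $\mathbb E[N]\le(S-1)S^L\le S^{1+L}-1$.

For the second bound, use $1-p_t\le\sum_j\big(1-\pi(a^*(s_{t,j})\mid s_{t,j})\big)$. Summing over $t$ gives
$$\mathbb E\sum_{t\le N}p_t\ge(1-\epsilon\log S)\,\mathbb E[N].$$
Now apply (2) and add 1 to both sides of the resulting bound on $\mathbb E[N]$. ∎

### A.5 Proof of Theorem 3 (Benchmark)

Assume $V_\pi<\infty$. By the definition of $q_u$, every replay satisfies $p_t(\pi)\ge\prod_jq_{u(s_{t,j})}$. Lemma 2 therefore gives, in a run of *any* policy,
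$$\sum_{t\text{ exact}}\frac1{p_t(\pi)}\le V_\pi-1.$$
If the policy being run is $\pi'$, dive $t$ is exact with conditional probability $p_t(\pi')$. Taking expectations,
$$\mathbb E\sum_{t\le N}\frac{p_t(\pi')}{p_t(\pi)}\le V_\pi-1.\tag{3}$$
The choice $\pi'=\pi$ proves the first claim.

For the second, let $\alpha=\log(1+K)\ge1$. We show by induction that $V(u)$ is at most the number of leaves below $u$, raised to the power $\alpha$. If $u^-$ and $u^+$ have $b$ and $c$ leaves, then $b\le c$ and $V(u)\le Kb^\alpha+c^\alpha$.

The function $x\mapsto Kx^\alpha+(1-x)^\alpha$ is convex and equals 1 at both $x=0$ and $x=1/2$. It is therefore at most 1 at $x=b/(b+c)$, which gives $V(u)\le(b+c)^\alpha$. ∎

### A.6 Proof of Theorem 4 and Corollary 1 (Training)

Fix $\pi\in\Pi$ with $\mathbb E[V_\pi]<\infty$. The inequality $\ln x\ge1-1/x$ gives
$$f_i(\pi_i)-f_i(\pi)=\sum_{t\le N_i}\ln\frac{p_{i,t}(\pi)}{p_{i,t}(\pi_i)}\ \ge\ N_i-\sum_{t\le N_i}\frac{p_{i,t}(\pi_i)}{p_{i,t}(\pi)}.$$
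Condition on $\pi_i$ and demonstration $i$, and apply (3) with $\pi'=\pi_i$. Taking expectations and summing over $i$,
$$\mathrm{Reg}\ \ge\ \sum_{i=1}^m\mathbb E[N_i]-m\big(\mathbb E[V_\pi]-1\big).$$
The policy $\pi_i$ is independent of demonstration $i$, and recording replays does not affect the run. So $\frac1m\sum_i\mathbb E[N_i]$ is the expected number of dives of $\hat\pi$ on a fresh instance. This proves the theorem.

*Finite classes.* We use the following standard fact. If $e^{-\eta f_i}$ is concave for every $i$, the exponentially weighted average with rate $\eta$ has regret at most $\ln|\Pi|/\eta$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Take $\eta=1/(\tau h)$ and average policies node by node. Then $e^{-\eta f_i(\pi)}$ is a product of at most $\tau h$ nonnegative linear functions of $\pi$, each raised to the power $1/(\tau h)$. Such a product is concave.

*Log-linear classes.* Each $f_i$ is convex in $\theta$. It has at most $\tau h$ terms, each with gradient norm at most 2, so it is $G$-Lipschitz with $G=2\tau h$. Projected online gradient descent from the origin, with step size $\eta$, has regret at most $R^2/(2\eta)+\eta G^2m/2$ (Zinkevich, 2003). The choice $\eta=R/(G\sqrt m)$ gives $\mathrm{Reg}=2R\tau h\sqrt m$.

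An unfinished run has $N=\tau$. For the stated parameters, its probability is therefore at most
$$\frac{\mathbb E[N]}\tau\le\frac{\bar V}\tau+\frac{2Rh}{\sqrt m}\le\delta .$$
Lemma 1 bounds the size of the proof. Each dive and each replay costs $O(h)$ LP solves and policy evaluations, which gives the training cost. ∎

### A.7 Proof of Theorem 5 (The Exponent)

Let $k=Ld$, and draw a uniform $d$-element set $A$ of the $n=2^{L-1}$ variables. A consistent node is closed if it fixes all of $A$ or fixes at least $k$ variables. The cached proof is the complete tree on $A$. The policy is uniform over the free literals, so its loss is at most $\log(2n)=L$ at every open node.

Call a consistent query a *hit* if it fixes fewer than $k$ variables, including all of $A$. A fixed query is a hit with probability at most
$$(k/n)^d=S^{-L+\log(2Ld)}.$$
The answers to all other queries do not depend on $A$. As in Appendix A.1, the probability of a hit within $Q$ queries is at most $Q$ times this quantity.

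If $Q\ge2^k=S^L$, the claim is trivial. Otherwise, the queries that fix at least $k$ variables cannot cover all complete assignments, so success requires a hit. Averaging over $A$ completes the proof. ∎
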